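# ON THE LEAST VISIBLE LOCALISED EDGE REMOVALS FOR SPECTRAL GRAPH FILTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Experiments suggest that removing edges from one neighbourhood disturbs the normalised Laplacian more than removing them from the whole graph. We ask how much of this disturbance is unavoidable. Suppose that a fraction $\rho$ of the edges of a $k$-hop neighbourhood must be removed. We first prove that, on graphs with degrees of order $d$ and regular growth of volumes and exit times, the least possible change has order $\rho/k^\beta+\sqrt{\rho/d}+1/d$. Here $k^\beta$ is the time a random walk takes to leave the neighbourhood. We then find the exact leading constant in dense sensor networks, for every $\rho<1$ and every polynomial diffusion filter. In these networks the best removal is less visible than a random one by a factor of order at least $k^2$.

**Index Terms**— Graph signal processing, spectral graph filters, localised perturbations, random walks

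## 1. INTRODUCTION

The stability of a graph filter is usually studied through upper bounds on its response to a change of topology. Lower bounds matter as well. Consider a sensor network in which half of the links in one district must be switched off. An operator would like to choose links whose loss leaves the deployed filters almost unaffected. Someone monitoring the filters would like to know that every such choice leaves a trace. Both are asking for the smallest disturbance that a localised removal can cause.

Kenlay, Thanou and Dong [1] bounded the change in a polynomial filter by the change in the normalised Laplacian. They also introduced $k$-hop localised removals, and observed that random removals of a fixed size move the Laplacian further when $k$ is smaller. Their later work [2], [3] gives structural upper bounds, and [2] also notes an elementary lower bound. Nguyen et al. [4] show that rewiring throughout a stochastic block model can have little effect. Spectral sparsifiers [5] discard many edges, but reweight the survivors. To our knowledge, the best case for a localised removal without reweighting has not been studied.

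Our first contribution is to determine this best case up to constants, under a standard condition on random walks. The relevant quantity turns out to be the discrete Laplacian of the degree loss, which can be far smaller than the loss itself. Our second contribution is an asymptotically exact solution for the sensor network model of [1] at high degree, covering the filters as well as the Laplacian. The optimal removals can delete 99% of the edges of a neighbourhood while moving the Laplacian by $\mathcal O(k^{-2})$. For the same removals, the structural bound of [3] does not tend to zero.

## 2. PRELIMINARIES

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite connected binary graph with adjacency matrix $\mathbf W$, degrees $d_u$ and degree matrix $\mathbf D$. We write
$$\mathbf N=\mathbf D^{-1/2}\mathbf W\mathbf D^{-1/2},\qquad \mathcal L=\mathbf I-\mathbf N,\qquad \mathbf P=\mathbf D^{-1}\mathbf W.$$
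Unmarked norms are Euclidean or operator norms. For a node set $S$, let $\operatorname{vol}S=\sum_{u\in S}d_u$, let $S^{+j}$ be the set of nodes within $j$ hops of $S$, and let $1_S$ denote restriction to $S$. Positive constants $c,C$ may change between lines, and $\asymp$ means equality up to such constants.

Fix a centre node with $j$-hop neighbourhoods $B_j$, and put $B=B_k$. Following [1], an edge set $\mathcal R$ is *$k$-hop localised* if all its endpoints lie in $B$. Removing it gives a graph with matrices $\mathbf W_p,\mathbf N_p,\mathcal L_p$ and degrees $d'_u$. The *Laplacian distance* and *filter distance* are
$$\delta(\mathcal R)=\|\mathcal L_p-\mathcal L\|,\qquad \delta_g(\mathcal R)=\|g(\mathcal L_p)-g(\mathcal L)\|.$$

**Definition 1.** The *intensity* of $\mathcal R$ is $\rho(\mathcal R)=2|\mathcal R|/\operatorname{vol}B$. We write $\delta^*(k,\rho)$ and $\delta_g^*(k,\rho)$ for the minima of the two distances over $k$-hop localised removals that have intensity at least $\rho$ and isolate no node.

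A polynomial filter can be written as $g(\mathcal L)=\sum_{j=0}^K\alpha_j\mathbf N^j$. We call it a *diffusion filter* if $\alpha_1,\dots,\alpha_K$ are non-negative and not all zero. Examples are powers of $\mathbf N$ and truncated PageRank filters. The linear stability bound [3, Proposition 1] states that $\delta_g\le\sum_jj|\alpha_j|\,\delta$. For a diffusion filter it reads
$$\delta_g\le|g'(0)|\,\delta.\tag{1}$$

The *profile* of a removal is the signal $\phi_u=\sqrt{d'_u/d_u}$. Put $f=1-\phi$, which is non-negative and vanishes outside $B$. If $\langle\cdot\rangle$ denotes the degree-weighted average over $B$, then
$$\rho(\mathcal R)=1-\langle\phi^2\rangle\le2\langle f\rangle.\tag{2}$$
The vectors $\mathbf D^{1/2}\mathbf 1$ and $\psi=\mathbf D^{1/2}\phi$ lie in the kernels of $\mathcal L$ and $\mathcal L_p$, respectively. Moreover, $\mathbf F=g(\mathcal L_p)-g(\mathcal L)$ vanishes between nodes more than $K$ hops apart. Hence, for every node set $S$,
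$$\mathbf F\psi=\big(g(\mathcal L)-g(0)\mathbf I\big)\mathbf D^{1/2}f,\qquad \|1_S\mathbf F\psi\|\le\delta_g\|1_{S^{+K}}\psi\|.\tag{3}$$

## 3. THE LEAST LAPLACIAN DISTANCE

In this section, we determine the order of $\delta^*(k,\rho)$. All lemmas are proved in Appendix A. Let $d_{\min},d_{\max}$ be the extreme degrees of nodes in $B$, and let $\lambda_B$ be the least eigenvalue of the principal submatrix of $\mathcal L$ on $B$.

**Lemma 1.** *In any graph, a removal as in Definition 1 with intensity at least $\rho>0$ satisfies*
$$\delta\ge\max\Big\{\tfrac12\lambda_B\,\rho,\ \sqrt{\rho/d_{\max}},\ 1/d_{\max}\Big\}.$$

### 3.1. Removals with a prescribed profile

To match this bound, we give each edge $uv$ a weight $h_uh_v$ and then round the weights to zero or one. Product weights of this kind are familiar from the Doob transform and from diffusion maps [6]. For the rounding we use a theorem of Kyng, Luh and Song.

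**Theorem 1** (Theorem 1.4, [7]). *Let $\xi_i$ be independent real random variables with finite support, let $b_i$ be real vectors, and put $\sigma^2=\|\sum_i\operatorname{Var}(\xi_i)(b_ib_i^T)^2\|$. Then some outcome satisfies $\|\sum_i(\xi_i-\mathbb E\xi_i)b_ib_i^T\|\le4\sigma$.*

**Lemma 2.** *Let $h:\mathcal V\to(0,1]$ equal $1$ on $(\mathcal V\setminus B)^{+1}$. Put $m=\min h^2$, and suppose that $\epsilon=8\sqrt{(1-m)/(m\,d_{\min})}<1$. Then some $k$-hop localised removal isolates no node and satisfies*
$$\rho(\mathcal R)\ge1-\langle h^2\rangle-\epsilon,\qquad \delta(\mathcal R)\le\max_u\Big|\frac{h_u}{(\mathbf Ph)_u}-1\Big|+3\epsilon.$$
*Moreover, if $\bar{\mathbf W}_{uv}=h_uh_v\mathbf W_{uv}$ has degrees $\bar d_u$ and degree matrix $\bar{\mathbf D}$, then*
$$|d'_u/\bar d_u-1|\le\epsilon,\qquad \|\bar{\mathbf D}^{-1/2}(\mathbf W_p-\bar{\mathbf W})\bar{\mathbf D}^{-1/2}\|\le2\epsilon.\tag{4}$$

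We therefore need a profile that is nearly harmonic at every node, including at the boundary of $B$. A linear taper in hop distance only guarantees an error of order $1/k$. To do better, let $\tau_{y,\ell}$ be the first time the simple random walk is at distance at least $\ell$ from $y$. We assume the standard exit time condition [8]: for constants $\beta,\Lambda\ge1$,
$$\Lambda^{-1}\ell^\beta\le\mathbb E_y\tau_{y,\ell}\le\Lambda\ell^\beta\qquad(y\in\mathcal V,\ 1\le\ell\le3k).\tag{5}$$

**Lemma 3.** *Assume Eq. (5). For every node set $A$ and integer $1\le j\le k$ there is $\chi:\mathcal V\to[0,1]$ with $\chi=1$ on $A$, $\chi=0$ outside $A^{+2j}$, and $|\chi-\mathbf P\chi|\le Cj^{-\beta}$ everywhere. The constant depends only on $\beta$ and $\Lambda$.*

Related bump functions were constructed from heat kernel bounds in [9]. Our proof uses an obstacle problem, in the spirit of the divisible sandpile [10]. We can now state the main result of this section.

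**Theorem 2.** *Assume Eq. (5), that $\operatorname{vol}B\le\Lambda\operatorname{vol}B_{\lfloor k/2\rfloor}$, and that the degrees of nodes in $B$ lie in $[d,\Lambda d]$. If $k\ge8$, $d\ge4096\Lambda^2$ and $0<\rho\le1/(4\Lambda)$, then*
$$\delta^*(k,\rho)\asymp\frac{\rho}{k^\beta}+\sqrt{\frac\rho d}+\frac1d,$$
*with constants depending only on $\beta$ and $\Lambda$.*

*Proof.* Let $\mathbf P_B$ be the principal submatrix of $\mathbf P$ on $B$. The non-negative matrix $(\mathbf I-\mathbf P_B)^{-1}$ has spectral radius $1/\lambda_B$. Its row sums are the mean exit times from $B$, which are at most $\Lambda(2k+1)^\beta$. Thus $\lambda_B\ge ck^{-\beta}$, and Lemma 1 gives the lower bound.

For the upper bound we may assume $\rho\ge1024\Lambda/d$, because $\delta^*$ is non-decreasing in $\rho$. Apply Lemma 3 with $A=B_{\lfloor k/2\rfloor}$ and $j=\lfloor k/8\rfloor$, and set $h=1-2\Lambda\rho\chi$. The support of $\chi$ and all its neighbours lie in $B$. We also have
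$$h\ge\tfrac12,\qquad 1-\langle h^2\rangle\ge\langle1-h\rangle\ge2\rho,\qquad \epsilon\le32\sqrt{\Lambda\rho/d}\le\rho.$$
Lemma 2 gives a removal of intensity at least $\rho$ with $\delta\le C\rho k^{-\beta}+3\epsilon$. $\square$

The theorem applies, for instance, to lattice tori ($\beta=2$) and Sierpiński gasket graphs ($\beta=\log5/\log2$) in which each node is replaced by many copies, when $k$ is small compared with the diameter.

## 4. THE SHARP CONSTANT IN SENSOR NETWORKS

We now turn to the sensor networks of [1]. Place $n$ independent uniform points $x_u$ in a square $\Omega$, scaled so that nodes are joined when their distance is at most $1$. Put $d=\pi n/|\Omega|$ and assume $d\ge\log^2n$.

The relative Vapnik–Chervonenkis inequality [11, Theorem 5.1] applies to any class of sets of bounded VC dimension. It implies that, with probability at least $1-1/n$, each set in the class with expected count $\nu$ contains $\nu+\mathcal O(\sqrt{\nu\log n}+\log n)$ points. So, for an absolute constant $c_0$,
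$$\big|\#\{u:x_u\in A\}-d|A|/\pi\big|\le c_0d^{3/4}\tag{6}$$
whenever $A$ is the intersection of a disc of radius at most $1$ with an axis-parallel rectangle in $\Omega$.

From here on, we assume only Eq. (6), that the centre node is at the origin, and that the disc $|x|\le2k$ lies in $\Omega$. Tile $\Omega$ by congruent square *cells* with side in $[1/4,1/3]$. Let $\mathcal T_S(h)$ be the sum of $(h_u-h_v)^2$ over edges within $S$.

**Lemma 4.** *The following hold as $k,d\to\infty$.*

*(a) Each cell contains between $d/60$ and $d/20$ nodes, and two cells sharing a side form a clique. All degrees lie in $[d/70,2d]$, and $d_u\sim d$ uniformly for $|x_u|\le2k-1$.*

*(b) For some $k'\sim k$, the set $B$ contains all nodes with $|x_u|\le k'+1$ and none with $|x_u|>k$. Also $\operatorname{vol}B\sim d^2k^2$, and $\langle\Psi(x_u/k)\rangle$ tends to the mean of $\Psi$ over the unit disc, uniformly over bounded equicontinuous families of functions $\Psi$.*

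*(c) If $\Psi$ has a Lipschitz gradient and $|x_u|\le2k-1$, then*
$$\Big|(\mathbf P\Psi)_u-\frac1\pi\int_{|z|\le1}\Psi(x_u+z)\,dz\Big|\le Cd^{-1/4}\big(\|\nabla\Psi\|_\infty+\|\nabla^2\Psi\|_\infty\big).$$

*(d) We have $\lambda_B\ge c/k^2$. For a square $Q$ of $M\times M$ cells and any signal $h$, we have $\sum_{u,v\in Q}(h_u-h_v)^2\le C_M\mathcal T_Q(h)$.*

The next lemma supplies the optimal profile $\Phi_a$ and a function $w$ that certifies its optimality. Here $\Delta$ is the Laplacian of the plane and $s=|x|$.

**Lemma 5.** *For each $a>0$ there is a unique positive radial $C^1$ function $\Phi_a$ such that, for some $s_a\in(0,1)$,*
$$\Delta\Phi_a=a^2\Phi_a\ \ (s<s_a),\qquad \Delta\Phi_a=-a^2\Phi_a\ \ (s_a<s<1),\qquad \Phi_a=1\ \ (s\ge1).$$
*It satisfies $e^{-a^2/4}\le\Phi_a\le1$ and $\|\nabla\Phi_a\|_\infty+\|\nabla^2\Phi_a\|_\infty\le2a^2$. The function*
$$q(a)=1-2\int_0^1\Phi_a(s)^2\,s\,ds$$
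*is a continuous increasing bijection from $(0,\infty)$ to $(0,1)$, with $q(a)\sim a^2/8$ as $a\to0$. Finally, there is a compactly supported $C^2$ function $w$ such that, on the unit disc, $-\Delta w+a^2|w|=\Phi_a$ and $-\Delta w$ has mean $1-q(a)$.*

In terms of Bessel functions, $\Phi_a$ is a multiple of $I_0(as)$ on the inner disc and a combination of $J_0(as)$ and $Y_0(as)$ on the annulus. We write $a_\rho=q^{-1}(\rho)$.

**Theorem 3.** *Fix $\rho_0\in(0,1)$ and let $0<\rho\le\rho_0$. Constants may depend on $\rho_0$.*

*(i) For all sufficiently large $k$ and $d$, we have $\delta^*(k,\rho)\asymp\rho/k^2+\sqrt{\rho/d}+1/d$.*

*(ii) If $k\to\infty$ and $\rho d/k^4\to\infty$, then every fixed diffusion filter satisfies*
$$\delta_g^*(k,\rho)=(1+o(1))\,|g'(0)|\,\frac{a_\rho^2}{8k^2}.$$
*In particular $\delta^*\sim a_\rho^2/(8k^2)$, and $\delta^*\sim\rho/k^2$ if also $\rho\to0$.*

*Both parts remain true if the perturbed graph is required to be connected.*

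*Proof.* **Construction.** Let $a$ be bounded and put $h_u=\Phi_a(x_u/k')$. Lemma 2 applies with $m\ge c$ and $\epsilon\le Ca/\sqrt d$.

If $|\Delta\Psi|\le\gamma$ on the unit disc, then $\gamma|z|^2/4\pm\Psi$ is subharmonic. The mean of $\Psi$ over the disc therefore differs from $\Psi(0)$ by at most $\gamma/8$. We apply this around each node, using $|\Delta\Phi_a|\le a^2\Phi_a$ and Lemma 4(c), to get
$$|(\mathbf Ph)_u-h_u|\le(1+o(1))\frac{a^2}{8k^2}h_u+\frac{Ca^2}{kd^{1/4}}.$$
Nodes with $|x_u|>k'+1$ satisfy this trivially. The functions $(1-\Phi_a^2)/q(a)$ are uniformly bounded and uniformly Lipschitz. Lemmas 2 and 4(b) thus give a removal with
$$\rho(\mathcal R)\ge(1-o(1))q(a)-\frac{Ca}{\sqrt d},\qquad \delta\le(1+o(1))\frac{a^2}{8k^2}+\frac{Ca^2}{kd^{1/4}}+\frac{Ca}{\sqrt d}.\tag{7}$$

For (i), choose $q(a)=2\rho/(1+\rho_0)$, so that $a^2\asymp\rho$. By monotonicity we may assume that $\rho d$ exceeds a large constant, and then $\rho(\mathcal R)\ge\rho$. The upper bound follows from $2/(kd^{1/4})\le k^{-2}+d^{-1/2}$. The lower bound follows from Lemmas 1 and 4(d).

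For (ii), choose $q(a)=\eta\rho$ with $\eta\downarrow1$ sufficiently slowly. Then $a\sim a_\rho$, the intensity is at least $\rho$, and the last two terms in Eq. (7) are $o(a^2/k^2)$. Eq. (1) gives the upper bound.

**Connectivity.** Suppose that the constructed graph splits into non-empty parts $X,Y$ with no edges between them. By Eq. (4), each node keeps at least $cd$ neighbours, and these lie in a bounded number of cells. So each part has at least $c'd$ nodes in some cell. After decreasing $c'$, every cell also has at least $c'd$ nodes from one part.

There are therefore sets $X'\subset X$ and $Y'\subset Y$, each of size at least $c'd$, lying in equal or side-adjacent cells. They are completely joined in $\mathcal G$. Eq. (4) gives $m|X'||Y'|\le4\epsilon d\sqrt{|X'||Y'|}$, which is false for large $d$.

**Lower bound in (ii).** Take an optimal removal and define $b\ge0$ by $\delta_g=|g'(0)|b^2/(8k^2)$. The upper bound shows that $b$ is bounded.

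We first show that the profile varies slowly. Put $z=\mathbf D^{1/2}f$. By Eq. (3),
$$\sum_{j\ge1}\alpha_j\,z^T(\mathbf I-\mathbf N^j)z=-z^T\mathbf F\psi\le C\delta_g\operatorname{vol}B.$$
We have $1-t^j\ge(1-t^2)/2$ on $[-1,1]$, and
$$z^T(\mathbf I-\mathbf N^2)z=\frac12\sum_{u,v}(\mathbf W\mathbf D^{-1}\mathbf W)_{uv}(\phi_u-\phi_v)^2.$$
The endpoints of an edge meeting $B$ have at least $d/5$ common neighbours, in the disc of radius $1/2$ about their midpoint. Their coefficient in this sum is thus at least $1/10$. It follows that
$$\mathcal T_{\mathcal V}(\phi)\le Ck^{-2}\operatorname{vol}B.\tag{8}$$

Next, fix a compactly supported $C^2$ function $w$. We regard $w$, $\Delta w$ and $\Phi_a$ as signals by evaluating them at $x_u/k$. Since $d/k^4\to\infty$, Lemma 4(c) and Taylor's theorem give
$$(\mathbf I-\mathbf P)w=\frac{-\Delta w+o(1)}{8k^2}$$
uniformly on $B^{+K}$. As $\Delta w$ is uniformly continuous, $(\mathbf I-\mathbf P^j)w=j(-\Delta w+o(1))/(8k^2)$ on $B$ for $j\le K$. Pairing Eq. (3) with $\mathbf D^{1/2}w$ yields
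$$\frac{|g'(0)|\operatorname{vol}B}{8k^2}\big\langle f\,(-\Delta w+o(1))\big\rangle\le\big|w^T\mathbf D^{1/2}\mathbf F\psi\big|.\tag{9}$$

We bound the right side locally. Fix $M$ and group the cells into squares $Q$ of $M\times M$ cells. Keep those meeting the disc $|x|\le k+K$, which contains the support of $\mathbf F\psi$. Let $\hat Q\supset Q^{+K}$ be $Q$ enlarged by $5K$ cells on each side. Let $c_Q$ be the degree-weighted mean of $\phi$ on $Q$, and put $e_Q^2=\sum_{u\in\hat Q}d_u(\phi_u-c_Q)^2$. By Eq. (3),
$$\big|w^T\mathbf D^{1/2}\mathbf F\psi\big|\le\delta_g\sum_Q\max_Q|w|\,\sqrt{\operatorname{vol}Q}\,\Big(c_Q\sqrt{\operatorname{vol}\hat Q}+e_Q\Big).$$
Jensen's inequality, Lemma 4(d) and Eq. (8) give $\sum_Qe_Q^2=o(\operatorname{vol}B)$. By Cauchy–Schwarz, the terms $e_Q$ contribute $o(\operatorname{vol}B)$ to the sum. Also $\operatorname{vol}\hat Q/\operatorname{vol}Q\to(1+10K/M)^2$, and $w$ varies by $o(1)$ on each $Q$. The sum is therefore at most
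$$\big((1+10K/M)\langle|w|\phi\rangle+o(1)\big)\operatorname{vol}B.$$
Since $M$ is arbitrary, Eq. (9) becomes
$$\big\langle f\,(-\Delta w+o(1))\big\rangle\le b^2\big(\langle|w|\phi\rangle+o(1)\big).\tag{10}$$

It remains to choose $w$. Passing to a subsequence, we may assume $\rho\to\rho_1$.

If $\rho_1=0$, take $w=(1-2|x|^2)/8$ on the unit disc. There $-\Delta w=1$, and $|w|$ has mean $1/16$. Eqs. (2) and (10), with $\phi\le1$, give $b^2\ge(8-o(1))\rho\sim a_\rho^2$.

If $\rho_1>0$, suppose that $b\le a$ along a subsequence, for some fixed $0<a<a_{\rho_1}$. Take $w$ from Lemma 5. Substituting $f=1-\phi$ in Eq. (10) and using Cauchy–Schwarz gives
$$1-q(a)\le\big\langle\phi\,(-\Delta w+a^2|w|)\big\rangle+o(1)=\langle\phi\,\Phi_a\rangle+o(1)\le\sqrt{(1-\rho_1)(1-q(a))}+o(1).$$
Hence $q(a)\ge\rho_1$, which contradicts $a<a_{\rho_1}$. $\square$

The constructed removals are thus asymptotically optimal for all diffusion filters at once, and they attain equality in Eq. (1) in the limit. The density assumption has the right order, since part (i) shows that the formula for $\delta^*$ fails when $\rho d/k^4\to0$.

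## 5. COMPARISON WITH RANDOM REMOVALS

The experiments in [1] remove a random set of edges within the neighbourhood. Such a removal stops abruptly at the boundary of $B$, which is enough to make it visible. If it isolates a node, we set the corresponding row and column of $\mathbf N_p$ to zero, so that Eq. (3) still holds.

**Proposition 1.** *In the setting of Section 4, with $k,d$ large, remove $r$ uniformly chosen edges within $B$, and put $\rho=2r/\operatorname{vol}B$. Then $\mathbb E\,\delta\ge c\rho$.*

*Proof.* Follow a row of cells outwards from the centre. There are two consecutive cells such that at least half of the first lies in $B$ and at least half of the second lies outside $B$. Call these node sets $X$ and $Y$, and let $r_X$ count the removed edges within $X$. Each such edge is removed with probability at least $\rho$, so $\mathbb Er_X\ge c\rho d^2$.

Since $f_u\ge(d_u-d'_u)/(2d_u)$, we have $\sum_{u\in X}f_u\ge r_X/(2d)$. Take $g(\lambda)=\lambda$ in Eq. (3). For $v\in Y$,
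$$|(\mathbf F\psi)_v|=d_v^{-1/2}\sum_{u\sim v}f_u\ge cr_Xd^{-3/2}.$$
Thus $cr_X/d\le\|1_Y\mathbf F\psi\|\le\delta\|1_{Y^{+1}}\psi\|\le C\delta d$. Taking expectations completes the proof. $\square$

For a budget of $r$ edges with $k\to\infty$ and $dk^6\ll r\ll d^2k^2$, we obtain
$$\delta^*\sim\frac{2r}{d^2k^4},\qquad\text{whereas}\qquad\mathbb E\,\delta\ge\frac{cr}{d^2k^2}.$$
The trend observed in [1] therefore persists for the best removal, but with a different power of $k$.

This saving cannot be detected by bounding the operator norm by absolute row sums, as in [3]. In every removal of intensity $\rho$, some node loses at least a fraction $\rho$ of its edges. Its row of $\mathcal L_p-\mathcal L$ has absolute sum at least $(1-o(1))\rho$.

## 6. CONCLUSION

We have determined how small the effect of a localised edge removal can be. Apart from the cost of keeping the graph binary, the least Laplacian distance has the order of the removal's intensity divided by the exit time of the neighbourhood. In dense sensor networks we also found the optimal profile and the exact constant. These results require large degrees, so they make no numerical prediction for the small networks simulated in [1]. The rounding step is an existence argument. Finding the exact constant for filters with coefficients of mixed sign remains open.

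## A. PROOFS OF LEMMAS

### A.1. Proof of Lemma 1

*Proof.* Put $\mathbf F=\mathcal L_p-\mathcal L$ and $z=\mathbf D^{1/2}f\ge0$, so that $\mathcal Lz=\mathbf F\psi$. Edges leaving $B$ are kept and degrees do not increase, so $\mathbf F_{uv}\le0$ for $u\in B$ and $v\notin B$. Hence
$$\lambda_B\|z\|^2\le z^T\mathbf F\psi\le z^T\mathbf F1_B\psi\le\delta\|z\|\sqrt{\operatorname{vol}B}.$$
By Eq. (2), $\|z\|\ge\langle f\rangle\sqrt{\operatorname{vol}B}\ge\frac12\rho\sqrt{\operatorname{vol}B}$, which gives the first bound.

Some $u\in B$ loses at least $\max\{1,\rho d_u\}$ edges. Each contributes at least $1/(d_ud_{\max})$ to the squared norm of row $u$ of $\mathbf F$. This gives the other two bounds. $\square$

### A.2. Proof of Lemma 2

*Proof.* We have $\bar d_u=d_uh_u(\mathbf Ph)_u$. With $t=h/\mathbf Ph$, the normalised adjacency matrix of $\bar{\mathbf W}$ is therefore $\bar{\mathbf N}_{uv}=\mathbf N_{uv}\sqrt{t_ut_v}$. Entrywise, $|\bar{\mathbf N}-\mathbf N|\le\max|t-1|\,\mathbf N$. Since $\mathbf N$ is non-negative with norm $1$, we get $\|\bar{\mathbf N}-\mathbf N\|\le\max|t-1|$.

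For each edge $uv$, let $\xi_{uv}$ be a Bernoulli variable with mean $h_uh_v$, indicating that the edge is kept. Edges not contained in $B$ are always kept. Put $b_{uv}=\bar{\mathbf D}^{-1/2}(\mathbf e_u-\mathbf e_v)$. For edges within $B$, we have $\|b_{uv}\|^2\le2/(md_{\min})$ and $\operatorname{Var}\xi_{uv}\le(1-m)h_uh_v$. Also $\sum h_uh_vb_{uv}b_{uv}^T=\mathbf I-\bar{\mathbf N}$ has norm at most $2$. Thus $4\sigma\le\epsilon$ in Theorem 1.

Write $\mathbf T=\operatorname{diag}(d'_u/\bar d_u)$ and $\mathbf M=\bar{\mathbf D}^{-1/2}\mathbf W_p\bar{\mathbf D}^{-1/2}$. The outcome supplied by Theorem 1 satisfies
$$\|(\mathbf T-\mathbf I)-(\mathbf M-\bar{\mathbf N})\|\le\epsilon.$$
The diagonal entries give $\|\mathbf T-\mathbf I\|\le\epsilon$. This proves Eq. (4) and excludes isolated nodes. Since $\mathbf M=\mathbf T^{1/2}\mathbf N_p\mathbf T^{1/2}$, the entrywise argument above gives $\|\mathbf M-\mathbf N_p\|\le\epsilon$. The bound on $\delta$ follows by the triangle inequality.

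Finally, $2h_uh_v\le h_u^2+h_v^2$ gives $\sum_u\bar d_u\le\sum_ud_uh_u^2$, and the terms outside $B$ agree. Therefore $\sum_{u\in B}d'_u\le(1+\epsilon)\langle h^2\rangle\operatorname{vol}B$, which bounds the intensity. $\square$

### A.3. Proof of Lemma 3

*Proof.* We start with a standard tail estimate. Let $\ell\le k$ and $t=\ell^\beta/(2\Lambda)$. The Markov property and Eq. (5) give
$$2t\le\mathbb E_y\tau_{y,\ell}\le t+\mathbb P_y(\tau_{y,\ell}>t)\,\Lambda(2\ell)^\beta.$$
Hence $\mathbb P_y(\tau_{y,\ell}>t)\ge p$, where $p=2^{-\beta-1}\Lambda^{-2}$.

For $H\ge1$, put $H_i=(1-p)^iH$, and let $J$ be the first index with $H_J\le1$. Set $\ell_i=\lceil(2\Lambda H_i)^{1/\beta}\rceil$ for $i<J$, and $\ell_J=1$. Summing a geometric series gives $\sum_i\ell_i\le C_1H^{1/\beta}$. If $j<C_1$, the indicator of $A$ proves the lemma. Otherwise take $H=(j/C_1)^\beta$, so that $\sum_i\ell_i\le j$.

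Let $\zeta=1$ on $A^{+j}$ and $\zeta=-1$ elsewhere. By Brouwer's theorem there is $U\in[0,H]^{\mathcal V}$ with
$$U=\min\{H,\max\{0,\mathbf PU+\zeta\}\}.$$
Since $\mathbf PU$ takes values in $[0,H]$, we have $|U-\mathbf PU|\le1$. Outside $A^{+j}$, we have $\mathbf PU=U+1$ wherever $U>0$.

Suppose that $U\le H_i$ at all nodes at distance at least $\ell_0+\dots+\ell_{i-1}$ from $A^{+j}$. This is trivial for $i=0$. Start a walk $X_t$ at a node $y$ at distance at least $\ell_0+\dots+\ell_i$. Stop it at time $\tau_{y,\ell_i}$ or on reaching a zero of $U$, whichever comes first. Until then $U(X_t)-t$ is a martingale, so optional stopping gives
$$U(y)\le\mathbb E_y(H_i-\tau_{y,\ell_i})_+.$$
The right side is at most $H_{i+1}$ if $i<J$, and is zero if $i=J$. By induction, $U=0$ outside $A^{+2j}$. The same argument applied to $H-U$ and $-\zeta$ gives $U=H$ on $A$. Take $\chi=U/H$. $\square$

### A.4. Proof of Lemma 4

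*Proof.* (a) The counts and degrees follow from Eq. (6). The union of two cells sharing a side has diameter at most $\sqrt5/3<1$.

(b) By Eq. (6), every disc in $\Omega$ of radius $\eta=2\sqrt{c_0}\,d^{-1/8}$ contains a node. If $|x_u|\le(1-2\eta)k$, choose nodes within $\eta$ of the points $ix_u/k$ for $0<i<k$. They join the centre to $u$ in at most $k$ hops. So we may take $k'=(1-2\eta)k-1$. The other claims follow because edges have length at most $1$ and cell counts are asymptotically equal.

(c) By mollification we may take $\Psi$ smooth. On the square $x_u+[-1,1]^2$, subtract its value at the lower left corner and apply the fundamental theorem of calculus in both coordinates. This writes the result as an integral of indicators of rectangles against a signed measure of total variation at most $C(\|\nabla\Psi\|_\infty+\|\nabla^2\Psi\|_\infty)$. By Eq. (6), the two averages of each indicator differ by $\mathcal O(d^{-1/4})$. This is the Koksma–Hlawka argument.

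(d) For cells $A,A'$, let $\mu(A,A')$ be the root mean square of $h_u-h_v$ over $u\in A$ and $v\in A'$. It satisfies the triangle inequality. For equal or side-adjacent cells, (a) gives $\mu(A,A')^2\le Cd^{-2}\mathcal T_{A\cup A'}(h)$. Joining cells by paths within $Q$ proves the second claim.

Now let $h$ vanish outside $B$. A cell $A$ meeting $B$ is within $9k$ steps, along its row, of a cell on which $h=0$. Cauchy–Schwarz gives $\sum_{u\in A}d_uh_u^2\le Ck\,\mathcal T_{\text{row}}(h)$. At most $9k$ cells in each row meet $B$, so $\sum_ud_uh_u^2\le Ck^2\mathcal T_{\mathcal V}(h)$. This is the bound on $\lambda_B$. $\square$

### A.5. Proof of Lemma 5

*Proof.* In terms of $y=s\Phi_a'/\Phi_a$, the two equations read $y'=\pm a^2s-y^2/s$. The inner solution that is regular at the origin is $y_+(s)=asI_1(as)/I_0(as)$. It increases from $0$ to $\infty$ with $as$, and satisfies $y_+\le a^2s^2/2$.

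Solve the outer equation backwards from $y_-(1)=0$, setting $y_-=\infty$ beyond any blow-up. While finite, $y_-$ is strictly decreasing in $s$, and $y_-\ge a^2(1-s^2)/2$. The two solutions therefore cross at exactly one point $s_a$. With $y=\min\{y_+,y_-\}$, the required function is
$$\Phi_a(s)=\exp\Big(-\int_s^1\frac{y(t)}t\,dt\Big)\qquad(s\le1).$$
The stated bounds follow from $0\le y\le a^2s^2/2$ and $\Phi_a''=\Delta\Phi_a-\Phi_a'/s$.

By comparison and continuous dependence for scalar differential equations, $y(s)$ is continuous and strictly increasing in $a$ for each $s\in(0,1)$. It tends to infinity with $a$. As $a\to0$, we have $y/a^2\to\frac12\min\{s^2,1-s^2\}$, so dominated convergence gives
$$\frac{q(a)}{a^2}\to\int_0^1t\min\{t^2,1-t^2\}\,dt=\frac18.$$
This proves the claims about $q$.

Finally, on the unit disc put $w=\omega\Phi_a$, where
$$\omega(s)=\int_s^{s_a}\frac1{t\,\Phi_a(t)^2}\int_0^t\Phi_a(z)^2z\,dz\,dt.$$
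Then $\Phi_a\Delta w-w\Delta\Phi_a=s^{-1}(s\Phi_a^2\omega')'=-\Phi_a^2$. Since $w$ is positive before $s_a$ and negative after it, this is the equation $-\Delta w+a^2|w|=\Phi_a$. The function $w$ is smooth at the origin, and the equation shows that $w''$ is continuous at $s_a$. So $w$ has a compactly supported $C^2$ extension to the plane. The mean of $-\Delta w$ over the disc is $-2w'(1)=1-q(a)$. $\square$
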